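# THE EXACT RANGE OF OPTIMALITY OF A DISCREPANCY PRINCIPLE FOR SIMPLIFIED REGULARIZATION IN HILBERT SCALES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

George and Nair (2003) adapted the monotone error rule to the simplified regularization $(A+\alpha L^s)x=\tilde y$ of $Ax=y$. Here $A$ is positive and self-adjoint, and $\|Ax\|\asymp\|x\|_{-a}$ in the Hilbert scale $\{H_t\}$ generated by $L$. We determine the exact range of their rule. If the constant in the rule exceeds an explicit critical value and $0<t\le s+a$, then the optimal order $O(\delta^{t/(t+a)})$ holds throughout $H_t$ if and only if $t\le\min\{2a,(3s+a)/2\}$. This enlarges the stated range $t\le s$ when $s<2a$, and refutes it when $s>2a$. For $s>a$, and spectra without large gaps, some solutions of limited smoothness converge strictly faster than the smoothest ones. If moreover $A$ is a multiple of $L^{-a}$, then for every $s\neq a$ the critical constant produces a second, lower threshold of smoothness, below which the worst case error is infinite at every noise level. The results are proved for a one-parameter family of rules.

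2000 Mathematics Subject Classification: 65J20, 65R30, 47A52

## 1. Introduction

Simplified, or Lavrentiev, regularization is a standard way of solving an ill-posed equation

$$Ax=y$$

with a bounded, positive, self-adjoint operator $A$ on a Hilbert space, given data $\tilde y$ with $\|y-\tilde y\|\le\delta$. Following Natterer's work [10] on Tikhonov regularization, George and Nair [2] studied it in a Hilbert scale $\{H_t\}$ generated by an operator $L$. The approximation is then defined by

$$(A+\alpha L^s)\tilde x_\alpha=\tilde y. \tag{1.1}$$

If $\|Ax\|\asymp\|x\|_{-a}$ and the solution $\hat x$ belongs to $H_t$, $0<t\le s+a$, an a priori choice of $\alpha$ gives the optimal order $O(\delta^{t/(t+a)})$.

In [3] the same authors proposed a discrepancy principle which needs no knowledge of $t$; finite-dimensional realizations are treated in [4]. It equates a quotient of two norms to $c\delta$, and is modelled on the monotone error rule of Tautenhahn and Hämarik [15] (see also [7], [12]). In the version of [3] that we follow, optimality is stated for $0<t\le s$. The proof uses the bound $\|(\alpha R_\alpha)^{1-t/a}\|\le1$, in the notation of that paper, and so covers $t\le\min\{s,a\}$.

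In this paper we find the exact range. Let $c_0$ be the constant of Proposition 2.1; every $c$ allowed in [3] exceeds it. Let (G) be the condition of Section 2 which excludes large spectral gaps. For the rule of [3] we prove the following.

1. If $c>c_0$, the rule converges for every solution. For $0<t\le s+a$ it has the optimal order throughout $H_t$ if and only if
$$t\le t^+:=\min\{2a,\ (3s+a)/2\}.$$
No commutativity of $A$ and $L$ is needed. Under (G) we also characterize the solutions attaining each of these orders.

2. If $c>c_0$ and $s\le a$, no nonzero solution has worst case error $o(\delta^{(3s+a)/(3s+3a)})$. If $c>c_0$ and $s>a$, the smoothest solutions have worst case error of exact order $\delta^{2/3}$, while under (G) certain rougher solutions do strictly better.

3. Let $c=c_0$, let $A$ be a multiple of $L^{-a}$, and assume (G). For $0<t\le s+a$ the rule has the optimal order throughout $H_t$ if and only if $t^-\le t\le t^+$, where
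$$t^-:=\max\Big\{\frac{a(a-s)}{2s},\ \frac{a(s-a)}{s+3a}\Big\}\qquad(t^-:=\infty\ \text{ if } s=0). \tag{1.2}$$
If $s<a/3$, its worst case error is infinite for every nonzero solution.

We work with a family of quotients indexed by $k>1$, the rule of [3] being $k=3/2$. For $c>c_0$, exactly one member, $k=1+a/(s+a)$, covers the whole range $t\le s+a$.

Saturation and converse theorems for Tikhonov regularization are due to Groetsch [6] and Neubauer [11]; see Plato [13] for Lavrentiev's method. We borrow the description of smoothness by spectral decay from [11] and from Hohage and Weidling [8]. The idea of matching the power of the resolvent to the method is due to Raus [14] and Gfrerer [5] (see also [9]). The study of the critical level, for the ordinary residual, goes back to Vainikko [16]. For $s=a$ and $c=c_0$ the rule of [3] reduces to that of [15], whose optimality is known. To our knowledge, the thresholds $t^\pm$ for $s\ne a$ are new.

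The analysis in [3] rests on a lower bound for $\alpha$, which fails for $t>s$. We replace it by the observation that the rule can select a small $\alpha$ only if the noise has little energy near the bottom of the spectrum (Lemma 4.2).

## 2. Preliminaries

Let $H$ be a real Hilbert space and $L\ge I$ an unbounded self-adjoint operator. Let $\{H_t\}$ be the scale with norms $\|x\|_t=\|L^tx\|$. Throughout, $A$ is bounded, positive and self-adjoint, and

$$c_1\|x\|_{-a}\le\|Ax\|\le c_2\|x\|_{-a},\qquad x\in H, \tag{2.1}$$

with $a,c_1,c_2>0$. We fix $s\ge0$ and write

$$T=L^{-s/2}AL^{-s/2},\qquad \theta=\frac a{s+a},\qquad p=\frac t{s+a},\qquad q=p+\theta .$$

The letter $C$ denotes positive constants, and $\asymp$ denotes two-sided bounds with such constants.

We use three standard facts (cf. [1], Chapter 8). Let $P,Q$ be bounded, injective, positive operators with $\|Px\|\le\|Qx\|$ for all $x$. Then $\|P^\nu x\|\le\|Q^\nu x\|$ for $0\le\nu\le1$ (Heinz). Also $R(P)\subseteq R(Q)$ and $\|Q^{-1}P\|\le1$ (Douglas). Finally, an operator which is an isomorphism between the end spaces of two Hilbert scales is an isomorphism between the corresponding intermediate spaces.

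**PROPOSITION 2.1.** *The operator $W=T^{-(1-\theta)/2}L^{-s/2}$ is an isomorphism of $H$, with*

$$c_0:=\|W\|\le c_1^{-s/(2s+2a)},\qquad WAW^*=T^\theta,\qquad L^{-s}=W^*T^{1-\theta}W .$$

*For $0\le t\le s+a$, $W^*$ maps $R(T^p)$ onto $H_t$, and $\|W^*u\|_t\asymp\|T^{-p}u\|$. If $c_1=c_2$, then $A=c_1L^{-a}$ and $W=c_0I$.*

*Proof.* As in [2], the Heinz inequality gives

$$\|T^{1/2}x\|=\|A^{1/2}L^{-s/2}x\|\asymp\|L^{-(s+a)/2}x\|, \tag{2.2}$$

with constants $c_1^{1/2}$, $c_2^{1/2}$. Applying it again, we see that $P=T^{(1-\theta)/2}$ satisfies $\|Px\|\asymp\|L^{-s/2}x\|$, with constants $c_i^{(1-\theta)/2}$. By Douglas' lemma, $W$ is an isomorphism with the stated bound, and $L^{-s/2}=PW=W^*P$.

Hence $L^{-s}=W^*P^2W$ and $PT^\theta P=T=P(WAW^*)P$. Since $P$ is injective with dense range, $WAW^*=T^\theta$. It follows that $W^*T=L^{-s}AW^*$, that is,

$$L^{s+a}W^*T=L^aAW^*.$$

The right-hand side is an isomorphism, by (2.1) and Douglas' lemma. This proves the assertion on $H_t$ for $t=s+a$, and interpolation with $t=0$ gives the rest. If $c_1=c_2$, then $A^2=c_1^2L^{-2a}$, and the last assertion follows. $\square$

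The constant $c$ in [3] is required to exceed $c_1^{-s/(2s+2a)}$, and hence exceeds $c_0$.

Given $\hat x$, $y=A\hat x$ and $\tilde y$, we put

$$\hat x=W^*u,\qquad z=Wy=T^\theta u,\qquad e=W(\tilde y-y).$$

If $\|\tilde y-y\|\le\delta$, then $\|e\|\le c_0\delta$. Conversely, every $e$ with $\|e\|\le\delta/\|W^{-1}\|$ comes from such data. Let

$$B_\alpha=\alpha(T+\alpha I)^{-1},\qquad G_\alpha=T^{1-\theta}(T+\alpha I)^{-1}=\alpha^{-\theta}(I-B_\alpha)^{1-\theta}B_\alpha^\theta .$$

By Proposition 2.1, the solution of (1.1) is $W^*G_\alpha W\tilde y$. Therefore

$$\|\tilde x_\alpha-\hat x\|\asymp\|G_\alpha e-B_\alpha u\|. \tag{2.3}$$

We allow $\alpha=\infty$, with $B_\infty=I$, $G_\infty=0$ and $\tilde x_\infty=0$. As $\alpha$ increases, $B_\alpha$ increases and $G_\alpha$ decreases. Also $G_\alpha\le(T+\alpha I)^{-\theta}$.

Let $E_\lambda$ be the spectral projection of $T$ for $[0,\lambda]$. By (2.2), $T$ is injective and not boundedly invertible. So $E_\lambda\neq0$ for every $\lambda>0$, and $E_\lambda\to0$ strongly as $\lambda\to0$. Some lower bounds use the following condition.

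**(G)** There are $r\in(0,1)$ and $\lambda_0>0$ such that $P_\lambda:=E_\lambda-E_{r\lambda}\ne0$ for $0<\lambda\le\lambda_0$.

Even without (G), for any fixed $r\in(0,1)$ we have $P_\lambda\neq0$ along a sequence $\lambda\to0$. We note that

$$\|G_\alpha v\|\ge\frac{(r\mu)^{1-\theta}}{2\gamma}\|v\|\qquad\text{for } v\in R(P_\mu),\quad \alpha\le\gamma,\quad\mu\le\gamma. \tag{2.4}$$

As an example, take the operator used in [3]: the Green operator of $-d^2/d\xi^2$ on $L^2[0,1]$ with Dirichlet conditions. With $\varphi_j(\xi)=\sqrt2\sin j\pi\xi$,

$$A\varphi_j=(j\pi)^{-2}\varphi_j,\qquad L\varphi_j=j^2\varphi_j. \tag{2.5}$$

Here $a=1$, $c_1=c_2$, and (G) holds.

**LEMMA 2.2.** *Suppose $q>0$ and $\|E_\lambda v\|\le K\lambda^q$ for all $\lambda>0$. Then, with $C=C(m,q)$ and for every $\mu>0$,*

$$\|T^{-m}E_\mu v\|\le CK\mu^{q-m}\qquad(0\le m<q),$$

$$\|T^{-m}(I-E_\mu)v\|\le CK\mu^{q-m},\qquad\|B_\mu^mv\|\le CK\mu^q\qquad(m>q).$$

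*Proof.* The part of $T^{-m}v$ belonging to $(2^j\mu,2^{j+1}\mu]$ has norm at most $2^qK(2^j\mu)^{q-m}$. Summing over $j<0$, or over $j\ge0$, gives the first two bounds. The third follows from $\|B_\mu^mv\|\le\|E_\mu v\|+\mu^m\|T^{-m}(I-E_\mu)v\|$. $\square$

## 3. The Discrepancy Principle

Fix $k>1$. For $v\ne0$ and $\alpha>0$, let

$$\Phi(\alpha,v)=\frac{\|B_\alpha^kv\|^2}{\|B_\alpha^{k+1/2}v\|}.$$

For $k=3/2$, $\Phi(\alpha,W\tilde y)$ is the discrepancy function of [3], and the next theorem is proved there.

**THEOREM 3.1.** *The function $\alpha\mapsto\Phi(\alpha,v)$ is continuous and strictly increasing, with limits $0$ at $0$ and $\|v\|$ at $\infty$. Moreover,*

$$\|B_\alpha^kv\|\le\Phi(\alpha,v)\le\|B_\alpha^{k-1/2}v\|. \tag{3.1}$$

*Proof.* The bounds follow from $B_\alpha\le I$ and the Cauchy–Schwarz inequality, and they imply the limits. Put $m_j=\langle B_\alpha^jv,v\rangle$, so that $\Phi=m_{2k}m_{2k+1}^{-1/2}$ and $\alpha m_j'=j(m_j-m_{j+1})$. By the Cauchy–Schwarz inequality,

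$$r_1:=m_{2k+1}/m_{2k}\le r_2:=m_{2k+2}/m_{2k+1}<1.$$

Hence $\alpha(\log\Phi)'=2k(1-r_1)-(k+\frac12)(1-r_2)\ge(k-\frac12)(1-r_1)>0$. $\square$

Fix $c>0$. If $\|W\tilde y\|>c\delta$, we choose $\alpha$ as the unique solution of

$$\Phi(\alpha,W\tilde y)=c\delta. \tag{3.2}$$

Otherwise we put $\alpha=\infty$. From now on $\alpha$ denotes this choice, and $\gamma$ is a free parameter. We study the worst case error

$$\Delta(\hat x,\delta)=\sup\{\|\tilde x_\alpha-\hat x\|:\ \|\tilde y-A\hat x\|\le\delta\}.$$

If $c\ge c_0$, then $\Delta(0,\delta)=0$, so in upper bounds we may assume $\hat x\neq0$.

Let $N(\gamma)=\|B_\gamma^kz\|$. For $\hat x\ne0$ this function is continuous, positive and increasing, and it tends to $0$ as $\gamma\to0$. From (3.1) we obtain

$$N(\alpha)\le(c+c_0)\delta, \tag{3.3}$$

$$\|B_\gamma^k(z+e)\|\ge c\delta\quad\Longrightarrow\quad\alpha\le\gamma. \tag{3.4}$$

For $t>0$ define

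$$[\hat x]_t=\sup_{\gamma>0}\gamma^{-q}N(\gamma),\qquad X_t=\{\hat x\in H:[\hat x]_t<\infty\},\qquad X_\infty=\{0\}.$$

The classes $X_t$ decrease as $t$ increases. They are Besov-type companions of the spaces $H_t$.

**LEMMA 3.2.**

(i) *If $\hat x\in X_t$, then $\|E_\lambda z\|\le2^k[\hat x]_t\lambda^q$, and $\hat x\in H_{t'}$ whenever $0\le t'<t$ and $t'\le s+a$.*

(ii) *If $q<k$ and $\|E_\lambda z\|=O(\lambda^q)$ as $\lambda\to0$, then $\hat x\in X_t$.*

(iii) *If $q\le k$ and $t\le s+a$, then $[\hat x]_t\le C\|\hat x\|_t$.*

(iv) *If $q>k$, then $X_t=\{0\}$.*

*Proof.* We have $\|E_\lambda z\|\le2^kN(\lambda)$, so (i) and (ii) follow from Lemma 2.2 and Proposition 2.1. For (iii), use $z=T^q(T^{-p}u)$ and $\|B_\gamma^kT^q\|\le\gamma^q$. For (iv), use

$$N(\gamma)\ge\Big(\frac{\gamma}{\|T\|+\gamma}\Big)^k\|z\|. \tag{3.5}$$

$\square$

The upper threshold for the rule (3.2) will be

$$t^+=\min\Big\{k(s+a)-a,\ \frac a{k-1}\Big\}.$$

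The first entry is the minimum if $k\le1+\theta$, and the second if $k\ge1+\theta$. Thus $t^+\le s+a$, with equality only for $k=1+\theta$. For $k=3/2$, this is the number given in the introduction.

## 4. Error Estimates

For $0\neq\hat x\in X_t$ we write

$$\omega_t=[\hat x]_t^{a/(t+a)}\,\delta^{t/(t+a)}.$$

The following rescaling is useful. Let $\eta=c_0\delta$ and $\beta=(\eta/[\hat x]_t)^{1/q}$. Replace $T,\alpha,\gamma$ by $T/\beta,\alpha/\beta,\gamma/\beta$, and replace $z,e,u$ by $z/\eta,\ e/\eta,\ \beta^\theta u/\eta$. The relation $z=T^\theta u$ is preserved, and now

$$N(\gamma)\le\gamma^q,\qquad\|E_\lambda z\|\le2^k\lambda^q,\qquad\|e\|\le1. \tag{4.1}$$

The level $c\delta$ becomes $\tau=c/c_0$. The vectors $B_\alpha u$ and $G_\alpha e$ are divided by $\eta\beta^{-\theta}\asymp\omega_t$. So to bound them by $C\omega_t$, it suffices to bound them under (4.1) by a constant independent of $T$, $z$ and $e$.

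**LEMMA 4.1.** *If $c\ge c_0$, $0<t\le t^+$ and $\hat x\in X_t$, then $\|B_\alpha u\|\le C\omega_t$.*

*Proof.* Assume (4.1). It is enough to prove that

$$\|B_\gamma u\|\le C\quad\text{whenever } 1\le\gamma<\infty \text{ and } N(\gamma)\le\tau+1.$$

Indeed, by (3.3) and monotonicity we may then take $\gamma=\max\{\alpha,1\}$, or let $\gamma\to\infty$ if $\alpha=\infty$.

By Lemma 2.2, $\|E_1u\|=\|T^{-\theta}E_1z\|\le C$. For $\lambda>1$ and $b=\gamma/(\gamma+\lambda)$,

$$b\lambda^{-\theta}=b^k(1+\lambda/\gamma)^{k-1}\lambda^{-\theta}\le2^{k-1}b^k\max\{1,\ \gamma^{1-k}\lambda^{k-1-\theta}\}. \tag{4.2}$$

If $k\le1+\theta$, the maximum equals $1$. Then $\|B_\gamma(I-E_1)u\|\le2^{k-1}N(\gamma)\le C$.

Let $k>1+\theta$. Then $p\le\theta/(k-1)<1$. Put $\nu=\gamma^{1/(1-p)}$. For $1<\lambda\le\nu$,

$$\gamma^{1-k}\lambda^{k-1-\theta}\le\gamma^{((k-1)p-\theta)/(1-p)}\le1 .$$

So (4.2) gives $\|B_\gamma(E_\nu-E_1)u\|\le2^{k-1}N(\gamma)\le C$. Finally, since $q<1+\theta$, Lemma 2.2 gives

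$$\|B_\gamma(I-E_\nu)u\|\le\gamma\|T^{-1-\theta}(I-E_\nu)z\|\le C\gamma\nu^{p-1}=C.\qquad\square$$

The next lemma takes the place of a lower bound for $\alpha$.

**LEMMA 4.2.** *If $c>c_0$ and $\alpha\le\gamma<\infty$, then $\|E_\gamma e\|\le CN(\gamma)$.*

*Proof.* Write $B=B_\gamma$ and $Q=\|B^k(z+e)\|$. By Theorem 3.1, $\Phi(\gamma,z+e)\ge c\delta$, that is, $\|B^{k+1/2}(z+e)\|\le Q^2/(c\delta)$. Since

$$Q^2=\langle B^kz,B^k(z+e)\rangle+\langle B^{k-1/2}e,B^{k+1/2}(z+e)\rangle,$$

we obtain

$$Q^2\Big(1-\frac{\|B^{k-1/2}e\|}{c\delta}\Big)\le\langle B^kz,B^k(z+e)\rangle. \tag{4.3}$$

This inequality holds for every $c>0$. If $c>c_0$, it gives $(1-c_0/c)Q\le N(\gamma)$. Hence

$$\|E_\gamma e\|\le2^k\|B^ke\|\le2^k(Q+N(\gamma))\le CN(\gamma).\qquad\square$$

**LEMMA 4.3.** *Let $c>c_0$. For every $\beta>0$,*

$$\|G_\alpha e\|^2\le C\int_0^{4\beta}\gamma^{-2\theta-1}N(\gamma)^2\,d\gamma+c_0^2\delta^2\beta^{-2\theta}. \tag{4.4}$$

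*In particular, $\|G_\alpha e\|\le C\omega_t$ whenever $t>0$ and $\hat x\in X_t$.*

*Proof.* If $\alpha\ge\beta$, use $\|G_\alpha\|\le\beta^{-\theta}$. Otherwise put $\gamma_j=2^j\alpha$, $j\ge0$. Then

$$\|G_\alpha e\|^2\le\|G_\alpha E_\alpha e\|^2+\sum_{\gamma_j<\beta}\gamma_j^{-2\theta}\|(E_{2\gamma_j}-E_{\gamma_j})e\|^2+\beta^{-2\theta}\|e\|^2. \tag{4.5}$$

By Lemma 4.2, the first two terms together are at most $C\sum_{\gamma_j<\beta}\gamma_j^{-2\theta}N(2\gamma_j)^2$. Since $N$ increases, each summand is bounded by a constant times the integral of $\gamma^{-2\theta-1}N(\gamma)^2$ over $(2\gamma_j,4\gamma_j)$. This proves (4.4).

For $\hat x\in X_t$, the integral in (4.4) is at most $C[\hat x]_t^2\beta^{2p}$. Choose $\beta=(\delta/[\hat x]_t)^{1/q}$. $\square$

**THEOREM 4.4.** *Let $c>c_0$. Then $\Delta(\hat x,\delta)\to0$ as $\delta\to0$ for every $\hat x\in H$. If $0<t\le t^+$, then*

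$$\Delta(\hat x,\delta)\le C[\hat x]_t^{a/(t+a)}\delta^{t/(t+a)}\le C\|\hat x\|_t^{a/(t+a)}\delta^{t/(t+a)}, \tag{4.6}$$

*with constants independent of $\hat x$ and $\delta$.*

*Proof.* The estimate follows from (2.3) and Lemmas 4.1, 4.3 and 3.2(iii).

For convergence, (3.3) shows that $\alpha\to0$ uniformly in the data as $\delta\to0$. Hence $B_\alpha u\to0$ uniformly. By Fubini's theorem and $0<\theta<k$,

$$\int_0^\infty\gamma^{-2\theta-1}N(\gamma)^2\,d\gamma=\|u\|^2\int_0^\infty\frac{\xi^{2k-2\theta-1}}{(1+\xi)^{2k}}\,d\xi<\infty .$$

In (4.4), let first $\delta\to0$ and then $\beta\to0$. $\square$

**REMARK.** Let $k=3/2$, $0\neq z\in R(T^2)$ and $e=0$. Then $\Phi(\gamma,z)/\gamma\to\|T^{-3/2}z\|^2/\|T^{-2}z\|$ as $\gamma\to0$, so $\alpha\asymp\delta$. Thus the bound $\alpha\ge C\delta^{(s+a)/(t+a)}$ used in [3] fails for $t>s$, although (4.6) holds up to $t^+$.

## 5. Lower Bounds

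In this section $c\ge c_0$, and constants may depend on $\hat x$.

**LEMMA 5.1.** *Let $\hat x\ne0$, $P_\gamma\ne0$ and $\delta=N(\gamma)/(c+c_0)$. Then $\Delta(\hat x,\delta)\ge C\delta\gamma^{-\theta}$.*

*Proof.* All admissible data satisfy $\|B_\gamma^k(z+e)\|\ge N(\gamma)-c_0\delta=c\delta$. So $\alpha\le\gamma$ by (3.4). Choose a unit vector $v\in R(P_\gamma)$ with $P_\gamma u=\|P_\gamma u\|v$. Take $e=-\varepsilon v$, where $\varepsilon=\delta/\|W^{-1}\|$. Then

$$P_\gamma(G_\alpha e-B_\alpha u)=-(\varepsilon G_\alpha+\|P_\gamma u\|B_\alpha)v.$$

As $G_\alpha$ and $B_\alpha$ are positive and commute, this vector has norm at least $\varepsilon\|G_\alpha v\|$. Now use (2.3) and (2.4). $\square$

Note that $t^+/(t^++a)$ equals $1-\theta/k$ if $k\le1+\theta$, and equals $1/k$ if $k\ge1+\theta$.

**THEOREM 5.2.**

(i) *For every $\hat x\ne0$, we have $\Delta(\hat x,\delta)\ge C\delta^{1-\theta/k}$ along a sequence $\delta\to0$. Under (G) this holds for all small $\delta$.*

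(ii) *If $0\ne z\in R(T^k)$, then $\Delta(\hat x,\delta)\ge C\delta^{1/k}$ for all small $\delta$.*

*Proof.* (i) For small $\gamma$ and $\delta=N(\gamma)/(c+c_0)$, (3.5) gives $\gamma\le C\delta^{1/k}$. Apply Lemma 5.1 along a sequence $\gamma\to0$ with $P_\gamma\neq0$. Under (G) every small $\gamma$ can be used, and every small $\delta$ arises in this way.

(ii) Write $z=T^kw$, and put

$$\varepsilon=\min\{c/2,\ \|W^{-1}\|^{-1}\}\,\delta,\qquad\gamma=\big(\varepsilon/(2\|w\|)\big)^{1/k}.$$

Then $N(\gamma)\le\varepsilon/2$. Choose $e_n\in R(E_{1/n})$ with $\|e_n\|=\varepsilon$; these errors are admissible. As $n\to\infty$, $e_n\to0$ weakly and $\|B_\gamma^me_n-e_n\|\to0$ for each $m>0$. Hence

$$\Phi(\gamma,z+e_n)\longrightarrow\frac{N(\gamma)^2+\varepsilon^2}{(\|B_\gamma^{k+1/2}z\|^2+\varepsilon^2)^{1/2}}\le\frac54\varepsilon<c\delta .$$

So the rule selects $\alpha>\gamma$ for large $n$. Since $(I-E_{1/n})G_\alpha e_n=0$,

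$$\|G_\alpha e_n-B_\alpha u\|\ge\|(I-E_{1/n})B_\gamma u\|\longrightarrow\|B_\gamma u\|\ge\frac{\gamma\|u\|}{\|T\|+\gamma}.$$

Finally, $\gamma\asymp\delta^{1/k}$. $\square$

**THEOREM 5.3.** *Let $c>c_0$ and $0<t\le s+a$.*

(i) *The estimate $\Delta(\hat x,\delta)=O(\delta^{t/(t+a)})$ holds for every $\hat x\in H_t$ if and only if $t\le t^+$.*

(ii) *Assume (G) and $t\ge t^+$. Then, for each $\rho>0$,*
$$\sup_{\|\hat x\|_t\le\rho}\Delta(\hat x,\delta)\asymp\delta^{t^+/(t^++a)}\qquad(\delta\to0).$$

(iii) *Assume (G) and $t\le t^+$. An individual solution satisfies $\Delta(\hat x,\delta)=O(\delta^{t/(t+a)})$ if and only if $\hat x\in X_t$.*

*Proof.* All upper bounds come from Theorem 4.4.

Take $0\ne u\in R(T^k)$. Then $\hat x=W^*u\in H_{s+a}$ and $z\in R(T^k)$, and we may scale $u$ so that $\|\hat x\|_t\le\rho$. Both parts of Theorem 5.2 apply to this solution. They give the lower bounds in (i) and (ii).

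For the necessity in (iii), note that $t/(t+a)=1-\theta/q$. For $\hat x\neq0$, small $\gamma$ and $\delta=N(\gamma)/(c+c_0)$, Lemma 5.1 gives $\delta\gamma^{-\theta}\le C\delta^{1-\theta/q}$. This says that $N(\gamma)\le C\gamma^q$. $\square$

When $k\le1+\theta$, Theorem 5.2(i) shows that the order $\delta^{t^+/(t^++a)}$ cannot be improved at any nonzero solution. When $k>1+\theta$, it can.

**THEOREM 5.4.** *Assume (G), $c>c_0$, $k>1+\theta$ and $t^+<t<s+a$. If*

$$\|E_\lambda z\|\asymp\lambda^q\qquad(\lambda\to0), \tag{5.1}$$

*then $\hat x\notin H_t$, and $\Delta(\hat x,\delta)\asymp\delta^{t/(t+a)}=o(\delta^{1/k})$. Such solutions exist. On the other hand, $\Delta(\hat x,\delta)\asymp\delta^{1/k}$ whenever $0\neq z\in R(T^k)$, although all these solutions belong to $H_{s+a}$.*

*Proof.* Membership in $H_t$ would give $z\in R(T^q)$, and so $\|E_\lambda z\|=o(\lambda^q)$, contrary to (5.1).

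Since $q<1+\theta<k$, Lemma 2.2 gives $N(\gamma)\asymp\gamma^q$ for small $\gamma$. So $\alpha\le C\delta^{1/q}$ for small $\delta$, by (3.3). By Lemma 2.2 again,

$$\|B_\alpha u\|\le\|T^{-\theta}E_\alpha z\|+\alpha\|T^{-1-\theta}(I-E_\alpha)z\|\le C\alpha^p\le C\delta^{t/(t+a)}.$$

Lemma 4.3 bounds $\|G_\alpha e\|$ by the same order, and Lemma 5.1 gives the matching lower bound.

Under (G), for any $t>0$, condition (5.1) is satisfied by

$$u=\sum_{j\ge0}\lambda_j^pv_j,\qquad\lambda_j=r^j\lambda_0,\quad v_j\in R(P_{\lambda_j}),\quad\|v_j\|=1. \tag{5.2}$$

If $z\in R(T^k)$, then $u\in R(T^{k-\theta})\subseteq R(T)$, so $\hat x\in H_{s+a}$. The last assertion now follows from Theorems 4.4 and 5.2(ii). $\square$

**EXAMPLE.** Take the operator (2.5), $s=3$, and the rule of [3] with any $c>c_0$. The solution $\hat x=\varphi_1$ belongs to every $H_t$, and its worst case error has exact order $\delta^{2/3}$. The range $t\le s$ would give $O(\delta^{3/4})$. The rougher solution $\hat x=\sum_jj^{-13/2}\varphi_j$ satisfies (5.1) with $t=3$, and its worst case error has exact order $\delta^{3/4}$.

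## 6. The Critical Constant

The monotone error rule of [15] is used without a safety factor. The corresponding choice here is $c=c_0$, for which the proof of Lemma 4.2 breaks down. Let $t^-$ be given by (1.2); it does not depend on $k$. For $s>0$, the corresponding value $q^-=(t^-+a)/(s+a)$ is

$$q^-=\frac{\theta}{2(1-\theta)}\quad\text{if } \tfrac12\le\theta<1,\qquad q^-=\frac{2\theta}{1+2\theta}\quad\text{if } \theta\le\tfrac12 .$$

**THEOREM 6.1.** *Let $c=c_0$, $s>0$, $t>0$, $t\ge t^-$ and $\hat x\in X_t$. If $t\le t^+$, then (4.6) holds. If $t>t^+$, then $\Delta(\hat x,\delta)=O(\delta^{t^+/(t^++a)})$.*

*Proof.* By Lemma 4.1, applied with $\min\{t,t^+\}$, it suffices to show that $\|G_\alpha e\|\le C\omega_t$. We assume (4.1), so that the level in (3.2) is $1$, and prove that $\|G_\alpha e\|\le C$. This is clear for $\alpha\ge1$, so let $\alpha<1$.

*Case 1: $q>1/2$.* For $\gamma\ge\alpha$ write $B=B_\gamma$, $Q=\|B^k(z+e)\|$, and

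$$U=\|(I-B)^{1/2}B^ke\|,\qquad V=\|B^ke\|,\qquad M=\|(I-B)^{-1/2}B^kz\| .$$

We have $M\ge N(\gamma)$. By Lemma 2.2,

$$M\le\sqrt2\,N(\gamma)+\sqrt{2\gamma}\,\|T^{-1/2}E_\gamma z\|\le C\gamma^q.$$

We claim that $U\le9M$. If $V\le2N(\gamma)$, this follows from $U\le V$. Otherwise $e\neq0$ and $Q\ge V/2$. The functions $1-b$ and $b^{2k}$ are oppositely monotone on $[0,1]$. So Chebyshev's integral inequality, for the spectral measure of $B$ at $e/\|e\|$, gives

$$\frac{U^2}{V^2}\le\frac{\|(I-B)^{1/2}e\|^2}{\|e\|^2}.$$

Since $k>1$ and $\|e\|\le1$, it follows that

$$1-\|B^{k-1/2}e\|\ge1-\frac{\|B^{1/2}e\|}{\|e\|}\ge\frac{\|(I-B)^{1/2}e\|^2}{2\|e\|^2}\ge\frac{U^2}{2V^2}.$$

The right-hand side of (4.3) is at most $M^2+MU$. Hence $U^2/8\le M^2+MU$, which proves the claim.

Restricting $U\le C\gamma^q$ to spectral intervals, we obtain

$$\|(E_{2\gamma}-E_\gamma)e\|\le C\gamma^q\quad(\gamma\ge\alpha),\qquad\|(I-B_\alpha)^{1/2}E_\alpha e\|\le C\alpha^q .$$

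Use (4.5) with $\beta=1$. The sum there is at most $C\sum_{\gamma_j<1}\gamma_j^{2p}\le C$. For the first term,

$$\|G_\alpha E_\alpha e\|\le\alpha^{-\theta}\|(I-B_\alpha)^{1-\theta}E_\alpha e\| .$$

If $\theta\le1/2$, this is at most $C\alpha^{q-\theta}\le C$. If $\theta>1/2$, the moment inequality bounds it by

$$\alpha^{-\theta}\|(I-B_\alpha)^{1/2}E_\alpha e\|^{2(1-\theta)}\|e\|^{2\theta-1}\le C\alpha^{2q(1-\theta)-\theta}\le C,$$

because $q\ge q^-$.

*Case 2: $q\le1/2$.* Now $\theta<1/2$ and $q^-<1/2$. Write $B=B_\alpha$ and $D=\|(I-B)^{1/2}e\|$. Then $\|G_\alpha e\|\le\alpha^{-\theta}D$. By (3.1), $\|B^{k-1/2}(z+e)\|\ge1$. Therefore

$$D^2\le1-\|B^{k-1/2}e\|^2\le\|B^{k-1/2}z\|^2+2|\langle B^{2k-1}z,e\rangle| . \tag{6.1}$$

Since $q<k-1/2$, Lemma 2.2 gives $\|B^{k-1/2}z\|\le C\alpha^q\le C\alpha^\theta$.

Put $\mu=\alpha^{1+2\theta}$, so that $\mu^{q^-}=\alpha^{2\theta}$. Splitting the spectrum at $\mu$ and $\alpha$, we get

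$$|\langle B^{2k-1}z,e\rangle|\le\|E_\mu z\|+D\sqrt{2\alpha}\,\|T^{-1/2}(I-E_\mu)E_\alpha z\|+D\sqrt2\,N(\alpha).$$

Because $\alpha<1$ and $q\ge q^-$, we have $\|E_\lambda E_\alpha z\|\le2^k\lambda^{q^-}$ for all $\lambda>0$. So Lemma 2.2 bounds the right-hand side by

$$C\mu^{q^-}+CD\alpha^{1/2}\mu^{q^--1/2}+CD\alpha^q\le C\alpha^{2\theta}+CD\alpha^\theta .$$

Now (6.1) gives $D\le C\alpha^\theta$, as required. $\square$

For the converse we assume $c_1=c_2$. Then $W=c_0I$, so every $e$ with $\|e\|\le c_0\delta$ is admissible.

**THEOREM 6.2.** *Assume $c_1=c_2$ and (G). Then $\Delta(\hat x,\delta)=\infty$ for every $\delta>0$ in each of the following cases:*

(i) *$c=c_0$, $s\ne a$ and $\hat x\notin X_{t^-}$;*

(ii) *$0<c<c_0$ and $\hat x$ is arbitrary.*

*Proof.* Fix $\delta$ and put $\eta=c_0\delta$. We construct pairs $(\gamma,e)$ such that

$$\|e\|=\eta,\qquad\|B_\gamma^k(z+e)\|\ge c\delta,\qquad\|G_\gamma e\|\to\infty .$$

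This suffices, because then $\alpha\le\gamma$ by (3.4), and $\|G_\alpha e-B_\alpha u\|\ge\|G_\gamma e\|-\|u\|$.

(i) Since $I-B_\gamma^{2k}\le2k(I-B_\gamma)$, the inequality $\|B_\gamma^k(z+e)\|\ge\eta$ follows from $\|e\|=\eta$ and

$$2k\|(I-B_\gamma)^{1/2}e\|^2\le N(\gamma)^2+2\langle B_\gamma^{2k}z,e\rangle. \tag{6.2}$$

Suppose $s<a$. There is a sequence $\gamma\to0$ along which $\gamma^{-\theta}N(\gamma)^{2(1-\theta)}\to\infty$. For $s>0$ this is the hypothesis $\hat x\notin X_{t^-}$, and for $s=0$ it is immediate. Put

$$\mu=\frac{\gamma N(\gamma)^2}{2k\eta^2}.$$

Eventually $0<\mu\le\min\{\gamma,\lambda_0\}$. Choose $e\in R(P_\mu)$ of norm $\eta$, with its sign such that $\langle B_\gamma^{2k}z,e\rangle\ge0$. Then $\|(I-B_\gamma)^{1/2}e\|^2\le\eta^2\mu/\gamma$, so (6.2) holds. By (2.4),

$$\|G_\gamma e\|\ge C\gamma^{-\theta}N(\gamma)^{2(1-\theta)}\to\infty .$$

Suppose $s>a$. By Lemma 3.2(ii), there is a sequence $\mu\to0$ along which $\zeta:=\|E_\mu z\|$ satisfies $\zeta\mu^{-q^-}\to\infty$. Put

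$$\kappa=\frac{4^{-k-1}}{k},\qquad\sigma^2=\kappa\eta\zeta,\qquad\gamma=\frac{\eta\mu}{\kappa\zeta}.$$

Since $\zeta\to0$ and $q^-<1$, we have $\sigma\to0$, $\gamma\to0$ and $\mu/\gamma\to0$. Choose a unit vector $v\in R(P_\gamma)$ with $\langle B_\gamma^{2k}z,v\rangle\ge0$, and let

$$e=\sqrt{\eta^2-\sigma^2}\;\frac{E_\mu z}{\zeta}+\sigma v .$$

Eventually $\mu\le r\gamma$ and $\sigma^2\le3\eta^2/4$. The two summands then belong to disjoint spectral intervals, $\|e\|=\eta$, and

$$2k\|(I-B_\gamma)^{1/2}e\|^2\le2k\Big(\frac{\eta^2\mu}\gamma+\sigma^2\Big)=4^{-k}\eta\zeta\le2\langle B_\gamma^{2k}z,e\rangle .$$

So (6.2) holds. By (2.4),

$$\|G_\gamma e\|\ge C\sigma\gamma^{-\theta}=C\zeta^{1/2+\theta}\mu^{-\theta}=C(\zeta\mu^{-q^-})^{1/2+\theta}\to\infty .$$

(ii) Choose $\kappa\in(0,1)$ with $(1+\kappa)^{-k}c_0>c$, and take $e\in R(P_{\kappa\gamma})$ of norm $\eta$. For small $\gamma$,

$$\|B_\gamma^k(z+e)\|\ge(1+\kappa)^{-k}\eta-N(\gamma)>c\delta.$$

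By (2.4), $\|G_\gamma e\|\ge C\gamma^{-\theta}\to\infty$ as $\gamma\to0$. $\square$

**COROLLARY 6.3.** *Assume $c_1=c_2$, (G) and $c=c_0$. For $0<t\le s+a$, the estimate $\Delta(\hat x,\delta)=O(\delta^{t/(t+a)})$ holds for every $\hat x\in H_t$ if and only if $t^-\le t\le t^+$. If $s\ne a$, the rule converges at $\hat x$ if and only if $\hat x\in X_{t^-}$.*

*Proof.* Sufficiency in both assertions is Theorem 6.1, together with $\Delta(0,\delta)=0$. Necessity in the second assertion is Theorem 6.2(i).

If $t>t^+$, Theorem 5.2 applies as in the proof of Theorem 5.3. If $t<t^-$, choose $t'\in(t,t^-)$ and use (5.2) with $t'$ in place of $t$. By Lemma 2.2, Proposition 2.1 and Lemma 3.2(i), the resulting solution lies in $H_t\setminus X_{t^-}$. Now apply Theorem 6.2(i). $\square$

**REMARK.** Take the rule of [3], that is, $k=3/2$, under the assumptions of Corollary 6.3. The interval $[t^-,t^+]$ is nonempty exactly when $s\ge a/3$. For $s<a/3$ we have $X_{t^-}=\{0\}$, by Lemma 3.2(iv) if $s>0$ and by definition if $s=0$. The worst case error is then infinite at every nonzero solution, whereas every $c>c_0$ gives convergence for all solutions. The only case in which the rule with $c=c_0$ covers the whole range $0<t\le s+a$ is $s=a$, where it reduces to the rule of Tautenhahn and Hämarik.

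## REFERENCES

[1] H. W. Engl, M. Hanke and A. Neubauer, *Regularization of Inverse Problems*, Kluwer, Dordrecht, 1996.

[2] S. George and M. T. Nair, Error bounds and parameter choice strategies for simplified regularization in Hilbert scales, *Integral Equations Operator Theory* 29 (1997), 231–242.

[3] S. George and M. T. Nair, An optimal order yielding discrepancy principle for simplified regularization of ill-posed problems in Hilbert scales, *Int. J. Math. Math. Sci.* 2003, no. 39, 2487–2499.

[4] S. George and M. T. Nair, Optimal order yielding discrepancy principle for simplified regularization in Hilbert scales: finite-dimensional realizations, *Int. J. Math. Math. Sci.* 2004, no. 37, 1973–1996.

[5] H. Gfrerer, An a posteriori parameter choice for ordinary and iterated Tikhonov regularization of ill-posed problems leading to optimal convergence rates, *Math. Comp.* 49 (1987), 507–522.

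[6] C. W. Groetsch, *The Theory of Tikhonov Regularization for Fredholm Equations of the First Kind*, Pitman, Boston, 1984.

[7] U. Hämarik, U. Kangro, R. Palm, T. Raus and U. Tautenhahn, Monotonicity of error of regularized solution and its use for parameter choice, *Inverse Probl. Sci. Eng.* 22 (2014), 10–30.

[8] T. Hohage and F. Weidling, Characterizations of variational source conditions, converse results, and maxisets of spectral regularization methods, *SIAM J. Numer. Anal.* 55 (2017), 598–620.

[9] M. T. Nair and U. Tautenhahn, Lavrentiev regularization for linear ill-posed problems under general source conditions, *Z. Anal. Anwendungen* 23 (2004), 167–185.

[10] F. Natterer, Error bounds for Tikhonov regularization in Hilbert scales, *Applicable Anal.* 18 (1984), 29–37.

[11] A. Neubauer, On converse and saturation results for Tikhonov regularization of linear ill-posed problems, *SIAM J. Numer. Anal.* 34 (1997), 517–527.

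[12] R. Palm, *Numerical Comparison of Regularization Algorithms for Solving Ill-Posed Problems*, Ph.D. thesis, University of Tartu, 2010.

[13] R. Plato, Converse results, saturation and quasi-optimality for Lavrentiev regularization of accretive problems, *SIAM J. Numer. Anal.* 55 (2017), 1315–1329.

[14] T. Raus, On the discrepancy principle for the solution of ill-posed problems (Russian), *Acta Comment. Univ. Tartuensis* 672 (1984), 16–26.

[15] U. Tautenhahn and U. Hämarik, The use of monotonicity for choosing the regularization parameter in ill-posed problems, *Inverse Problems* 15 (1999), 1487–1505.

[16] G. M. Vainikko, The critical level of discrepancy in regularization methods, *USSR Comput. Math. Math. Phys.* 23 (1983), no. 6, 1–9.
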